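# The Price of Depth-First Search: Pseudo-tree Width versus Tree-width in Distributed Constraint Optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract**

DUCT, DPOP and related algorithms arrange their agents in a depth-first search tree of the constraint graph. Their memory is exponential in the width of that tree, a quantity often identified with the tree-width of the graph. We ask how far apart the two can be when the search tree is chosen optimally. We construct $n$-vertex graphs of tree-width 4 in which every depth-first search tree has width $\Omega(n^{1/4})$, where earlier results give $\Omega(\log n)$. We also show that 4 is the exact threshold. The worst-case width is $\Theta(\log n)$ for tree-width 2 and $(\log n)^{2-o(1)}$ for tree-width 3, while for every fixed tree-width it is $O(\sqrt n)$.

## 1 Introduction

In a distributed constraint optimisation problem (DCOP), agents choose values for their variables so as to minimise a sum of local costs. It is usually required that agents only talk to those with whom they share a constraint. The standard way to meet this requirement, while letting independent subproblems run in parallel, is to pass messages along a depth-first search (DFS) tree of the constraint graph.

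The DUCT algorithm of Ottens et al. (2017) works in this way. Each agent keeps statistics for the assignments to its *separator*, the set of ancestors on which its subproblem depends. Section 2.1 of that paper defines the width of the tree as the size of the largest separator. Section 4.3 then bounds an agent's memory by $O(v^m)$, where $v$ is the domain size and $m$ is the *tree-width of the constraint graph*. A poor DFS tree can of course be wide. We ask whether replacing width by tree-width is justified for the *best* DFS tree.

In this paper, we show that it fails by a polynomial factor in the exponent. Let $W_k(n)$ be the largest width of an optimal DFS tree, over connected graphs with at most $n$ vertices and tree-width at most $k$. Our bounds are as follows.

| tree-width | lower bound on $W_k(n)$ | upper bound on $W_k(n)$ |
|---|---|---|
| $k=2$ | $\Omega(\log n)$ (known) | $O(\log n)$ |
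| $k=3$ | $\Omega(\log^2 n/\log\log n)$ | $O(\log^2 n)$ |
| $k\ge4$ | $n^{1/4}/6$ | $O(k^{3/2}\sqrt n)$ |

Section 2 gives the definitions and Section 3 describes the components of our hard graphs. Section 4 presents the bounds and their consequences for memory and communication, and Section 5 discusses what remains open. The longer proofs are in Appendix A.

### 1.1 Related work and our contribution

Pseudo-trees were introduced by Freuder and Quinn (1985). If tree edges need not be edges of the graph, the least width of a pseudo-tree equals the tree-width (Dechter and Mateescu, 2007). Distributed algorithms such as ADOPT (Modi et al., 2005) and DPOP (Petcu and Faltings, 2005) use DFS trees instead. Atlas and Decker (2007) recognised that this restriction has a cost, and extended DPOP to spanning trees with edges between branches.

The closest quantitative results come from graph theory. A DFS tree of width $w$ gives a tree decomposition of width $w$ that is indexed by a spanning tree, with each vertex in its own bag. Hickingbotham (2019) and Blanco et al. (2023) showed that such decompositions can need unbounded width at tree-width 2. Lemma 4.3 of the latter paper implies $W_2(n)=\Omega(\log n)$. Bourneuf et al. (2026) obtain spanning-tree decompositions of bounded width for graphs of bounded path-width, without requiring DFS trees.

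Bourotte et al. (2026) optimise over DFS trees, but count back *edges* rather than ancestors. That count is linear already for $K_{2,n}$, which has a DFS tree of width 2.

We know of no earlier super-logarithmic lower bound on $W_k(n)$ for any fixed $k$, and of no earlier proof of the upper bounds above. Our lower bounds use the fact that a DFS tree must keep its separators small at *every* point along a branch. One of our upper bounds borrows the path exchange of Chvátal and Erdős (1972).

## 2 Pseudo-trees and Their Width

The constraint graph $G$ of a DCOP has a vertex for each variable, and an edge between any two variables that share a constraint. We take $G$ to be connected. We write $N(X)$ for the set of vertices outside $X$ with a neighbour in $X$, and logarithms are to base 2. We use freely that tree-width does not increase under taking minors or under gluing graphs along a clique.

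**Definition 1 (DFS pseudo-tree).** A DFS pseudo-tree of $G$ is a rooted spanning tree $T$ such that every edge of $G$ joins a vertex to one of its ancestors. The *separator* of $u$ is $N(T_u)$, where $T_u$ is the vertex set of the subtree rooted at $u$. The *width* of $T$ is the size of its largest separator, and $\mathrm{dw}(G)$ is the least width over all such trees and roots.

**Definition 2 (Seeing and thin paths).** A vertex $x\notin P$ *sees* a vertex $u$ of a path $P$ if $u$ has a neighbour in the component of $G-P$ containing $x$. Vertices on $P$ see nothing. A path is *$\theta$-thin* if, for each of its prefixes $Q$, including the whole path, every vertex sees fewer than $\theta$ vertices of $Q$.

If $P$ is a path down from the root of a DFS pseudo-tree, every component of $G-P$ is some $T_u$. So in a tree of width less than $\theta$, all root paths are $\theta$-thin.

**Lemma 1.** *Suppose that no $s$–$t$ path in a connected graph $H$ is $\theta$-thin. Let $G$ consist of two copies of $H$ identified at $s$. Then $\mathrm{dw}(G)\ge\theta$.*

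*Proof.* For one of the copies, the root is not in $H-s$. The root path to $t$ in that copy meets the copy in an $s$–$t$ path. If the root path were $\theta$-thin, this portion would be $\theta$-thin in $H$. □

### 2.1 Growing a pseudo-tree

For the upper bounds, we grow trees from a root as follows. Take a component $C$ of the unvisited vertices. Inductively, $N(C)$ lies on one root path, and we call its deepest vertex the *head* of $C$. Attach below the head any path in $C$ that starts at a neighbour of the head. We call this path a *walk*.

Repeating this step gives a DFS pseudo-tree. If $u$ lies on the walk, then $T_u$ is the component containing $u$ after the vertices preceding $u$ are deleted from $C$.

## 3 Hard Constraint Graphs

As a warm-up, take a complete binary tree of depth $d$ with root $s$, and add a vertex $t$ adjacent to all its leaves. This graph has tree-width 2. Just before any path from $s$ reaches $t$, the vertex $t$ sees all $d+1$ earlier vertices. Lemma 1 then recovers $W_2(n)=\Omega(\log n)$.

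Here, doubling the size of the graph adds one to the width. We now develop components with which a constant factor in size *doubles* the width. Throughout, $\theta\ge1$ is a fixed integer.

### 3.1 Forks

**Definition 3 (Fork).** A fork is a connected graph with three distinguished vertices of degree one, called *ports*: an *entry* and two *exits*. Its other vertices are *interior*. The *price* $c(H,x)$ of an exit $x$ is the least number of vertices seen by the other exit, over all $\theta$-thin paths from the entry to $x$. It is $\infty$ if there is no such path. We write $c(H)$ for the smaller of the two prices. The *torso* of a fork is obtained by making its ports a clique.

Every price is at least 1, and the vertices it counts are interior. The simplest fork is the claw $K_{1,3}$.

We shall combine copies of forks so that interior vertices gain no neighbours and ports have degree at most 2. Let $P$ be a path in the resulting graph, whose ends are neither interior vertices nor ports of degree 2.

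Only three edges leave the interior of a copy. So $P$ either misses the copy, or crosses it once between two ports and misses the third. In the second case, whatever the third port sees within the copy, it also sees in the whole graph. Moreover, if $P$ is $\theta$-thin, then so is its portion in the copy.

### 3.2 Triangles

Let $A$ be a fork with entry $e$ and exits $p,q$. Let $X$ have entry $p$ and exits $a,m$, and let $Y$ have entry $q$ and exits $b,m$. Identifying ports with equal names gives a fork $\Delta(A;X,Y)$ with entry $e$ and exits $a,b$. We call $m$ the *shared* exit.

**Lemma 2.** *The fork $H=\Delta(A;X,Y)$ satisfies*
$$
\begin{aligned}
c(H,a)&\ge\min\{c(A,p)+c(X,a),\;c(Y,m)\},\\
c(H,b)&\ge\min\{c(A,q)+c(Y,b),\;c(X,m)\}.
\end{aligned}\tag{1}
$$
*If the torsos of $A,X,Y$ have tree-width at most 4, so does that of $H$.*

*Proof.* A path from $e$ to $a$ visits either the ports $e,p,a$ or the ports $e,q,m,a$. In the first case $Y$ is untouched and connects $b$ to $q$ and $m$. So $b$ sees what $q$ sees in $A$, and also what $m$ sees in $X$. In the second case the path crosses $Y$ from its entry to $m$, so $b$ sees at least $c(Y,m)$ vertices. The other inequality is symmetric.

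The triangles $epq$, $pam$, $qbm$ and $eab$ form an octahedron, which has tree-width 4. We glue the three torsos onto it. □

Two rounds of this operation turn one expensive exit into two.

**Lemma 3.** *Suppose that $c(K)\ge F$, and that a fork $\Lambda$ has an exit of price at least $2F$. Then triangles combine five copies of $K$ and two copies of $\Lambda$ into a fork $K'$ with $c(K')\ge2F$.*

*Proof.* Let $\Sigma=\Delta(K;K,\Lambda)$, sharing the expensive exit of $\Lambda$. By (1), $c(\Sigma,a)\ge2F$ and $c(\Sigma,b)\ge F$. Let $K'=\Delta(K;\Sigma,\Sigma)$, sharing the exit $a$ of both copies. By (1), $c(K')\ge\min\{F+F,\,2F\}$. □

### 3.3 Locks

It remains to create one expensive exit. Given forks $H_1,\dots,H_d$, we build the *lock* $\Lambda(H_1,\dots,H_d)$ as follows.

1. Start with a copy of $H_1$, whose entry is the entry of the lock. For $i<d$, identify each exit of each copy of $H_i$ with the entry of a new copy of $H_{i+1}$.
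2. Join each of the $2^d$ final exits to a new vertex $z$ by its own path with $\theta$ internal vertices. These paths are the *arms*.
3. Add a vertex $\kappa$, the *key*, adjacent to $z$ and to all internal vertices of the arms.
4. Attach pendant vertices $\kappa'$ to $\kappa$ and $z'$ to $z$. These are the exits.

A path that saves the key until last cannot traverse an arm, but it can still be seen through the arms.

**Lemma 4.** *The lock satisfies $c(\Lambda,\kappa')\ge1+\sum_i c(H_i)$. Its torso has tree-width at most 4 if the torsos of all $H_i$ do, and at most 3 if all $H_i$ are claws.*

*Proof.* A $\theta$-thin path from the entry to $\kappa'$ ends with $\kappa,\kappa'$. Before that, it crosses a copy of each of $H_1,\dots,H_d$ from entry to exit, and enters an arm. It cannot visit all $\theta$ internal vertices of the arm, since $\kappa$ would see them all. So it moves from this arm directly to $\kappa$.

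Hence $z$ and all other branches are untouched. They connect $z'$ to the unused exit of each of the $d$ crossed copies. In addition, $z'$ sees $\kappa$. This proves the bound on the price.

For the tree-width, replace each copy of $H_i$ by a triangle on its ports. Deleting $\kappa,z,\kappa',z'$ then leaves a graph of tree-width at most 2. If all $H_i$ are claws, we skip the replacement and are left with a tree. Add $\kappa$ and $z$ to every bag. At a bag containing the entry $e$, attach $\{e,\kappa,z,\kappa'\}$ followed by $\{e,z,\kappa',z'\}$. Finally, glue in the torsos of any replaced copies. □

## 4 Theoretical Analysis

We first give the lower bounds, then the upper bounds, and finally their meaning for DCOP algorithms.

### 4.1 Lower bounds

**Theorem 1.** *For all $n\ge2$, we have $W_4(n)\ge n^{1/4}/6$.*

*Proof.* Let $K_0$ be the claw. Given $K_0,\dots,K_j$ with $c(K_i)\ge2^i$, put $\Lambda_j=\Lambda(K_j,K_{j-1},\dots,K_0)$. By Lemma 4, it has an exit of price at least $2^{j+1}$. Applying Lemma 3 to $K_j$ and $\Lambda_j$ gives $K_{j+1}$ with $c(K_{j+1})\ge2^{j+1}$. All the torsos have tree-width at most 4.

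The number $n_j$ of vertices of $K_j$ satisfies $n_0=4$ and
$$
n_{j+1}\le 5n_j+2\Big(\sum_{i=0}^{j}2^{j-i}n_i+2^{j+1}\theta+4\Big).\tag{2}
$$
We claim that $n_j\le36\,\theta\,8^j$. Inductively, the sum in (2) is at most $48\,\theta\,8^j$. The right-hand side is therefore at most $(180+96+12)\,\theta\,8^j=36\,\theta\,8^{j+1}$.

Now fix $j$ and carry out the construction with $\theta=2^j$. Since $c(K_j)\ge\theta$, no path from the entry of $K_j$ to an exit is $\theta$-thin. Lemma 1 gives a graph with at most $72\theta^4$ vertices and $\mathrm{dw}\ge\theta$. For $n\ge72$, take the largest $j$ with $72\theta^4\le n$, so that $\theta>\frac12(n/72)^{1/4}>n^{1/4}/6$. For smaller $n$, a single edge suffices. □

The keys have large degree, and the locks are not planar. However, excluding both features does not restore a polylogarithmic bound.

**Theorem 2.** *There are planar graphs with at most $n$ vertices, maximum degree 3 and tree-width at most 4 for which $\mathrm{dw}=\Omega\big(2^{\sqrt{\log n}}\big)$.*

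The proof replaces the lock with a long ladder of forks.

At tree-width 3, the triangle operation is no longer available. We can still nest locks, which multiplies two nearly logarithmic factors.

**Theorem 3.** $W_3(n)=\Omega(\log^2n/\log\log n)$.

Both proofs are in Appendix A.1.

### 4.2 Upper bounds

The width cannot be close to linear at any fixed tree-width.

**Theorem 4.** *Every connected $n$-vertex graph of tree-width at most $k$ has a DFS pseudo-tree of width $O(k^{3/2}\sqrt n)$, with any prescribed root.*

The proof, in Appendix A.1, cuts the graph into small parts. It then crosses each part by a path of which little remains visible from outside.

Our last theorem shows that the tree-width in Theorems 1 and 2 cannot be lowered.

**Theorem 5.** $W_2(n)=O(\log n)$ *and* $W_3(n)=O(\log^2n)$.

The proof is in Appendix A.2. We first reduce the problem to finding one thin path between two vertices of a common bag. At tree-width 3, we construct such a path while ensuring that a third vertex of the bag sees only $O(\log n)$ of it. Each halving of the graph then adds $O(\log n)$ to the width.

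### 4.3 Memory and communication complexity

Put a binary variable on each vertex of the graph from Theorem 1, and a soft constraint on each edge. This DCOP has tree-width at most 4. Yet for every DFS pseudo-tree, some agent has a separator of size $w=\Omega(n^{1/4})$. We may take this agent not to be a leaf, since passing to the parent loses at most one separator vertex. This has three consequences.

- Every context that DUCT delivers to this agent has $w$ bits, and the AND/OR graph has $2^w$ such contexts.
- The table that DPOP sends from this agent has $2^w$ entries.
- While the root keeps sampling, the RANDOM algorithm of Ottens et al. (2017) delivers independent uniform contexts. After $T$ traversals, the agent stores $2^w\big(1-(1-2^{-w})^T\big)\ge(1-e^{-1})\min\{T,2^w\}$ of them in expectation.

So the memory bound $O(v^m)$ must be read with $m$ equal to the width of the pseudo-tree. No choice of root or traversal heuristic makes it valid for the tree-width.

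These are limits of full context tables on DFS trees. They do not apply to algorithms that factor their messages, or that link agents sharing no constraint.

## 5 Conclusions

We have located the point at which restricting communication to a DFS tree becomes expensive. With bounded domains and an optimal tree, the worst-case number of contexts is polynomial at tree-width 2. It is quasi-polynomial, but not polynomial, at tree-width 3. At every fixed tree-width from 4 onwards, it is $\exp(n^{\Theta(1)})$.

Two gaps remain: the exponent for $k\ge4$ lies between $1/4$ and $1/2$, and the bounds for $k=3$ differ by a factor of $\log\log n$. We also do not know whether polynomial width can be forced when bounded tree-width is combined with planarity or bounded degree. Finally, our upper bounds are existence results, and we have not given distributed procedures that attain them.

## A Appendix

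### A.1 Collected proofs

*Proof of Theorem 2.* Given a fork $K$, we define forks $\Gamma_i$ with entry $e_i$ and exits $t_i,z$. Let $\Gamma_0$ be a claw. To obtain $\Gamma_i$ from $\Gamma_{i-1}$, add two copies of $K$:

- a *left* copy with entry $e_i$ and exits $e_{i-1},m_i$;
- a *right* copy with entry $m_i$ and exits $t_{i-1},t_i$.

Consider a $\theta$-thin path from $e_\theta$ to $t_\theta$. It starts by crossing left copies. It cannot reach $e_0$, since at that moment $t_\theta$ would see a vertex in each of the $\theta$ left copies, through the untouched right copies. So for some $i$ it visits $e_i,m_i,t_i$ and leaves $\Gamma_{i-1}$ untouched. Both copies at this level are crossed from their entries, and their unused exits are connected to $z$. Hence $c(\Gamma_\theta,t_\theta)\ge2c(K)$.

Starting from the claw, apply Lemma 3 repeatedly with $\Lambda=\Gamma_\theta$. Each application doubles the price and multiplies the size by at most $11\theta$.

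Every gluing step, including the formation of $\Gamma_i$, places three forks on alternate faces of an octahedron. So the torsos have tree-width at most 4, and the maximum degree stays 3. Reflecting copies where necessary, every fork can be drawn in a disc with its ports on the boundary.

Take $\theta=2^j$ and make $j$ applications. Lemma 1 gives a graph of the required kind with $\mathrm{dw}\ge2^j$ and at most $8(11\cdot2^j)^j=2^{j^2+O(j)}$ vertices. □

*Proof of Theorem 3.* Let $\Lambda$ be the lock on $d$ claws, so that $c(\Lambda,\kappa')\ge d$. We define graphs $R_j$ with terminals $s,t$, where $R_0$ is the edge $st$.

To form $R_{j+1}$, chain copies $\Lambda_1,\dots,\Lambda_d$ of $\Lambda$, identifying the exit $z'_i$ with the entry of $\Lambda_{i+1}$. Let $s$ be the entry of $\Lambda_1$. Join each of the free exits $\kappa'_1,\dots,\kappa'_d,z'_d$ to $t$ by its own copy of $R_j$, whose terminal $s$ is that exit.

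A chain of triangles plus the vertex $t$ has tree-width at most 3. Gluing in the torsos of the locks and the copies of $R_j+st$ shows inductively that $R_{j+1}+st$ has tree-width at most 3.

We claim that for every $\theta$-thin $s$–$t$ path $P$ in $R_j$, the vertex $t$ sees at least $jd$ vertices of $P-t$. In $R_{j+1}$, such a path crosses some locks and then one copy of $R_j$, which contributes $jd$ by induction. There are two cases.

- The path leaves the chain at $\kappa'_i$. Then $z'_i$ is connected to $t$ through untouched copies, so $t$ sees at least $d$ interior vertices of $\Lambda_i$.
- The path leaves at $z'_d$. Then every $\kappa'_i$ is connected to $t$ through an untouched copy, so $t$ sees an interior vertex of each of the $d$ locks.

This proves the claim. With $\theta=jd$, Lemma 1 gives a graph with $\mathrm{dw}\ge jd$ and $O\big((d+1)^j2^d\theta\big)$ vertices. For $j=\lfloor d/\log(d+1)\rfloor$, the size is $O(4^dd^2)$ and the width is $\Omega(d^2/\log d)$. □

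For Theorem 4, we need to know that a path can be hidden well if its proper prefixes are unconstrained.

**Lemma 5.** *Let $H$ be connected, let $s,t$ be vertices of $H$, and let $Z$ be a set of $m\ge1$ vertices. There is an $s$–$t$ path of which the vertices of $Z$ together see at most $m^2$ vertices.*

*Proof.* Choose $P$ to minimise the size of the union $D$ of the components of $H-P$ that meet $Z$. List the vertices of $P$ in $N(D)\cup Z$ in order, as $x_1,\dots,x_r$. No $s$–$t$ path contains all the $x_i$ and also a vertex of $D$, since such a path would have a smaller $D$.

Give each $x_i\in Z$ its own colour. Colour every other $x_i$ by a component of $D$ adjacent to it. This uses at most $m$ colours.

Consecutive vertices $x_i,x_{i+1}$ have different colours, since otherwise we could reroute between them through their component. Next, suppose that $(x_i,x_{i+1})$ and $(x_j,x_{j+1})$, with $i<j$, have the same ordered pair of colours $(D_1,D_2)$. Follow $P$ to $x_i$, and pass through $D_1$ to $x_j$. Then follow $P$ backwards to $x_{i+1}$, pass through $D_2$ to $x_{j+1}$, and finish along $P$. This path is of the excluded kind. Hence $r-1\le m(m-1)$. □

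*Proof of Theorem 4.* We use a standard partition of a rooted tree decomposition, with an integer parameter $q\ge1$. Repeatedly mark a deepest node whose subtree covers more than $q$ vertices not yet discarded, and discard those vertices. This marks at most $n/q$ nodes. Close the marked set under lowest common ancestors, which at most doubles it.

Let $S$ be the union of the marked bags, and put $m=2k+2$. Then $|S|\le mn/q$, and every component $L$ of $G-S$ has $|L|\le q$ and $|N(L)|\le m$.

Grow the tree as in Section 2.1. If $C$ misses $S$, finish it arbitrarily. It lies in some $L$, so all its separators have size at most $q+m$.

Otherwise, let $u\in C$ be a neighbour of the head. If $u\in S$, the walk is just $u$. If $u$ lies in a component $L$, let $H$ be the component of $u$ in $G[C\cap(L\cup N(L))]$. The set $Z=V(H)\cap S$ is non-empty. Take the walk given by Lemma 5, from $u$ to a vertex of $Z$.

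Consider a later component $C'\subseteq C$ that meets $S$, and a neighbour $x\in L$ of $C'$ on this walk. A path from $x$ through $C'$ to its first vertex of $S$ stays in $H$. So a vertex of $Z$ sees $x$, and there are at most $m^2$ such $x$.

Each of these walks visits a new vertex of $S$. Therefore every component meeting $S$ has at most $1+(m^2+1)|S|$ neighbours. The separators along its next walk contain at most $q+m$ further vertices. The width is thus $O(k^3n/q+q+k)$, and we take $q=\lceil k^{3/2}\sqrt n\,\rceil$. □

### A.2 Theorem 5

We begin by reducing trees to single paths.

**Lemma 6.** *Suppose the following holds for every connected graph $H$ on at most $n$ vertices and all $s\ne t$ such that $H+st$ has tree-width at most $k$: some $s$–$t$ path has the property that $t$ sees at most $w$ vertices of each proper prefix. Then $W_k(n)\le k(w+1)+w$.*

*Proof.* Take a supergraph $\hat G$ of $G$, with a vertex ordering in which the earlier neighbours of each vertex form a clique of size at most $k$. Root the tree at the first vertex, which counts as a one-vertex walk. In each component $C$, we shall walk to its earliest vertex $c$.

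Let $X\supseteq C$ be the component of $c$ in $\hat G$ after deleting the vertices before $c$, and let $Y=N_{\hat G}(X)$. Every $y\in Y$ is adjacent to $c$ in $\hat G$. Otherwise, the latest vertex of a shortest $y$–$c$ path through $X$ would have two non-adjacent earlier neighbours. So $|Y|\le k$.

Any previous walk containing a neighbour $x$ of $C$ was made in a component containing $C$. It therefore ends at a vertex earlier than $c$, and its portion from $x$ onwards meets $Y$. This has two consequences.

First, at most $k$ walks contain neighbours of $C$. Each contains at most $w+1$ of them, because just before the last one is visited, the target of that walk sees all the others. Hence $|N(C)|\le k(w+1)$.

Second, let $h$ be the head of $C$. Contracting the portion of its walk from $h$ to $Y$ shows that $G[C\cup\{h\}]+hc$ is a minor of $\hat G$. The hypothesis supplies a path from $h$ to $c$ in $G[C\cup\{h\}]$, which gives the next walk. The separators along it have size at most $|N(C)|+w$. □

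A *task* $(G;s,t,z)$ consists of a connected graph, vertices $s\ne t$ and a *watcher* $z$, such that the tree-width is at most 3 after $\{s,t,z\}$ is made a clique. Taking $z\in\{s,t\}$ means that there is no watcher. An $s$–$t$ path is *$(f,w)$-good* if $z$ sees at most $f$ of its vertices and $t$ sees at most $w$ vertices of each proper prefix.

**Splitting.** Suppose that a vertex $u$ separates $s$ from $t$. Split $G$ into two connected graphs that share only $u$, one containing $s$ and the other $t$. Give the watcher to a side that contains it. Each side is a task, as we see by contracting the other side into $u$. The concatenation of $(f,w)$-good paths for the two sides is again $(f,w)$-good.

We also need a more general concatenation. Fix a vertex set $S$. A *leg* from $u\in S$ to $u'\in S$ is either the edge $uu'$, or a path for a task $(G[L\cup\{u,u',y\}];u,u',y)$. Here $y\in S$, the set $L$ is a union of components of $G-S$, and every neighbour of $L$ is one of $u,u',y$ or lies on an earlier leg.

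**Lemma 7.** *Let a path $P$ consist of legs with disjoint sets $L_i$, where leg $i$ is $(f_i,w_i)$-good. Take $f_i=0$ for edges and for legs without a watcher. Then:*

*(a) any vertex outside the sets $L_i$ sees at most $|S|+\sum_if_i$ vertices of $P$;*

*(b) while leg $i$ is incomplete, the last vertex of $P$ sees at most $|S|+\sum_{j\le i}f_j+w_i$ vertices of the prefix.*

*Proof.* Once leg $j$ is complete, the only possible unvisited neighbour of $L_j$ is its watcher. So a vertex of $L_j$ that is seen from outside $L_j$ is seen by that watcher within the leg's task. This proves (a), and accounts for the completed legs in (b).

In an incomplete leg, a vertex seen from outside is seen within the task by the leg's target or by its watcher. The target sees at most $w_i$ vertices. If the watcher lies in a different component, the rest of the leg avoids that component, so the watcher sees at most $f_i$. □

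We can now state the main induction.

**Lemma 8.** *Suppose that every task with at most $2^\ell+6$ vertices has an $(f,w)$-good path, where $f\ge2$. Then every task with $n\le2^{\ell+1}+6$ vertices has*

*(i) a $(5f+5,\;w+5f+9)$-good path, and*

*(ii) an $(f+4,\;w+10f+18)$-good path.*

*Proof.* The hypothesis covers all tasks with at most $n/2+3$ vertices.

**Set-up.** Take a tree decomposition of width at most 3 with a bag $B_0\supseteq\{s,t,z\}$, in which adjacent bags share at most three vertices. Let $\hat G$ be the graph obtained by making every bag a clique.

Let $B_0,\dots,B_m$ be the path to a centroid bag, so that each branch at $B_m$ covers at most $n/2$ vertices outside $B_m$. Let $H_i$ consist of the vertices outside $B_i$ in the branch at $B_i$ containing $B_{i+1}$, with $H_m=\emptyset$. Put $G_i=G-H_i$. These graphs increase to $G_m=G$, and $G_i$ has at most $n/2+3$ vertices for $i<m$.

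A *link* of a set $S$ is a component $L$ of $G-S$ such that:

- $|L|\le n/2$ and $|N(L)|\le3$;
- $G[L\cup N(L)]$ has tree-width at most 3 after $N(L)$ is made a clique.

Every component of $G_i-B_i$ is a link of $B_i$. Two vertices of $S$ are *linked* if they are adjacent or are neighbours of a common link. A *route* is a sequence of successively linked vertices.

On a shortest route, no link is adjacent to three of its vertices. We can therefore *follow* the route, turning each step into an edge or an $(f,w)$-good leg through a link. The link's third neighbour is the watcher, if it exists and is still unvisited. The result is a path.

**Step 1.** Let $x$ be the least index such that $s$ and $t$ are connected in $G_x$. We prove:

$(*)$ *If $x=0$, or if $z$ is not connected to $s$ in $G_{x-1}$, there is a $(5f+5,\;w+4f+5)$-good path.*

In particular, $(*)$ always applies when $z=t$. If $x=0$, follow a shortest route in $B_0$ and apply Lemma 7.

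Otherwise, let $A=B_{x-1}\cap B_x$, and let $U$ and $V$ be the components of $s$ and $t$ in $G_{x-1}$. Every component of $G_{x-1}$ meets $A$. So $U\cap A$ and $Y=V\cap A$ each have one or two vertices.

Put $S=B_x\cup\{s\}$. A component of $U-S$ has its neighbours in $\{s\}\cup(U\cap A)$. This set becomes a clique when we contract $V$ into $s$ in $\hat G$, using the edge $st$. Hence all components of $G_x-S$ are links of $S$.

Take a shortest route from $s$ to $Y$. It has at most four steps and uses no link inside $V$. Only the link of its last step can be adjacent to $Y$. If that link is adjacent to two vertices of $Y$, end the route at one that is nearest to $t$ in $V$.

Follow the route to obtain a path $P'$ ending at $v\in Y$. Let $V'$ be the component of $v$ in $V-(P'-v)$. By the choice of $v$, it contains $t$. If $v\ne t$, append an $(f,w)$-good path $P''$ from $v$ to $t$ in $V'$, with watcher $z$ if $z\in V'$. This is a task, as we see by contracting $U$ into $v$ in $\hat G$.

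We first count what is seen of $P'$. Either $z\in V$, or $z$ lies in a third component of $G_{x-1}$, which has only one vertex in $A$. So neither $z$ nor $t$ lies in a used link, and each sees at most $4f+5$ vertices of $P'$. Before $P'$ is complete, $t$ lies in the component of $v$, so it sees at most $w+4f+5$ vertices.

Next, at most one vertex of $V'-v$ has a neighbour outside $V'\cup P'$. A path that avoids $P'$ therefore cannot leave $V'$ and return. Thus $t$ sees at most $w$ further vertices during $P''$, and if $z\in V'$, then $z$ finally sees at most $f$ further vertices.

If $z\notin V'\cup P'$, then either $Y=\{v\}$ or $P'$ contains both vertices of $Y$. In both cases, $z$ sees nothing of $P''-v$. This proves $(*)$.

**Step 2.** We now prove (i) for all tasks, and afterwards (ii), by the same case analysis. If there is no watcher, use $(*)$ with $z=t$. If $st$ is an edge, use that edge. By splitting, induction on $n$ and Menger's theorem, we may otherwise assume that there are two internally disjoint $s$–$t$ paths.

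Let $j$ be the least index such that $j=x$ or $\{s,t\}\not\subseteq B_{j+1}$. Put $S=B_j$, which contains $s$ and $t$. If $z\in S$, put $d=z$.

If $z\notin S$, then $j>0$ and $z$ lies in a link $Z\subseteq G_{j-1}$. Its neighbours lie in $B_{j-1}\cap B_j$, which consists of $s$, $t$ and at most one further vertex $d$. Since $j-1<x$, the link $Z$ is not adjacent to both $s$ and $t$. If its only neighbour is $s$ or $t$, then $z$ sees just one vertex of any $s$–$t$ path, and we may drop the watcher. So assume that $Z$ is adjacent to $d$.

Whenever a step of a route uses $Z$, we choose its path with $z$ as the watcher. This is a task: in $\hat G$, contract into $d$ whichever of $s,t$ is not adjacent to $Z$. Both neighbours of $Z$ then lie on the path, so $z$ sees at most $f$ vertices in total. In Lemma 7, this leg counts as having no watcher.

If the path avoids $Z$, then $z$ sees at most two vertices when $d$ is on the path, and otherwise sees what $d$ sees. It therefore suffices to bound what $d$ sees.

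*Case 1: $j=x$.* Follow a shortest route from $s$ to $t$, choosing one through $d$ if possible. If it avoids $d$, it is $(s,t)$ or $(s,c,t)$, where $c$ is the fourth vertex of $S$. In the latter case, $d$ is not linked to both $s$ and $t$. So if $d$ is avoided, at most one leg has a watcher. By Lemma 7, the path is $(f+4,\;w+3f+4)$-good.

In the remaining cases $j<x$, and one of $s,t$ has no neighbour in $H_j$. No component of $G-S$ is then adjacent to both. The two disjoint paths force $S=\{s,t,c,d\}$, with one path through $c$ and the other through $d$.

*Case 2: $s$ has no neighbour in $H_j$.* Then $s$ is linked to $d$. Since $j<x$, the vertices $d$ and $t$ are not linked, so they are joined through $H_j$. Take a leg $P'$ from $s$ to $d$. Continue to $t$ by applying $(*)$, without a watcher, in the component of $d$ in $G-(P'-d)$.

The continuation avoids $Z$, whose neighbours lie in $\{s,d\}$. The vertex $t$ sees at most $w+f+4$ vertices during $P'$, and at most $f+4$ vertices of $P'$ afterwards. The whole path contains $d$, so it is $(f,\;w+5f+9)$-good.

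*Case 3: $t$ has no neighbour in $H_j$.* Then $t$ is linked to $c$ and $d$, while $s$ is linked to neither. So $z$ is connected to $t$ in $G_j\subseteq G_{x-1}$, and $(*)$ applies. This completes the proof of (i) for all tasks.

For (ii), let $L$ be the union of the components of $G-S$ adjacent to $s$. It is disjoint from $Z$, and $(G[L\cup\{s,d,c\}];s,d,c)$ is a task. Use (i) to obtain a leg from $s$ to $d$, and append a leg from $d$ to $t$ through an edge or a link. The path contains $d$, so $z$ sees at most $f$ vertices. By Lemma 7, the number of vertices of a proper prefix seen by $t$ is at most
$$
\max\{4+(5f+5)+(w+5f+9),\;\;4+(5f+5)+f+w\}=w+10f+18.
$$
This proves (ii). □

*Proof of Theorem 5.* For tasks with at most seven vertices, every $s$–$t$ path is $(7,7)$-good. Iterating Lemma 8(ii) gives $(4\ell+7,\,O(\ell^2))$-good paths for tasks with at most $2^\ell+6$ vertices. Lemma 6 then gives $W_3(n)=O(\log^2n)$.

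For tree-width 2, we verify the hypothesis of Lemma 6 with $w=O(\log n)$, by induction on the size of $H$. If $st$ is an edge of $H$, use it. If a vertex separates $s$ from $t$, split there at no cost.

Otherwise, there are two internally disjoint $s$–$t$ paths. Their interiors lie in different components of $H-\{s,t\}$, since $H+st$ has no $K_4$ minor. Recurse on the smaller of these components together with $s$ and $t$. This halves the number of non-terminal vertices, and the discarded part lets $t$ see at most one more vertex, namely $s$. Hence $w\le1+\log n$, and $W_2(n)=O(\log n)$. □
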